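\documentclass[10pt,letterpaper,twocolumn]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=0.75in,columnsep=0.28in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\claim}[2]{\par\smallskip\noindent\textbf{(#1)} \emph{#2}\par\smallskip}
\title{\Large\bfseries Mirror-event proof for discrete event-chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\twocolumn[{
\begin{@twocolumnfalse}
\maketitle
\begin{abstract}
Suwa's event chain samples interacting discrete variables through unit moves, handoffs of activity, reversals of direction, and long-range transfers found by cumulative matching. We give a simpler proof that it preserves the target distribution and that its reversal rates are minimal. Every event has a mirror event of equal flux, and the rates in the two directions are the positive and negative terms of one vanishing sum. These two facts give global balance in one line, with or without matching. We also reprove that a common bond current can eliminate reversals for a height with two neighbors, but that no nonzero current can do so with three or more. Inverting the bond weight reduces this obstruction to evaluating a product of Kronecker deltas. The argument needs no functional equation or parity assumption, and it extends to arbitrary two-label currents on a finite label set.
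\end{abstract}
\vspace{0.7\baselineskip}
\end{@twocolumnfalse}
}]

\section{Introduction}
A Markov chain Monte Carlo method must leave its target distribution invariant. Detailed balance \cite{metropolis,hastings} allows this to be checked one pair of transitions at a time, but it tends to produce diffusive motion. Lifted chains suppress the diffusion with a direction variable \cite{chen,diaconis}, and many of them admit an equally local check, skewed detailed balance \cite{turitsyn}. For jump processes the check has two parts: each transition carries the same flux as its retraced copy with the direction flipped, and the escape rate is the same in both directions. Power and Vorstrup Goldman apply this criterion on discrete spaces \cite{power}, and Jansson et al.\ treat general spaces with bounded rates \cite{jansson}.

Event chains also lift the choice of the variable that moves \cite{bernard,michel}. For continuous variables their invariance is usually shown by canceling a transport term against event terms \cite{monemvassitis,peters}. Suwa recently constructed an event chain for finite steps of discrete variables \cite{suwa}. That paper has no numbered theorem. Its central exact result is that the target is preserved, and this comes with sharp statements about reversals. We treat these results as one theorem in four parts. (I)~The nearest-neighbor chain preserves the target. (II)~Centered move rates minimize the mean reversal rate. (III)~For integer heights the minimum vanishes identically with two neighbors, and cannot do so with three or more unless the bond current is zero. (IV)~Cumulative matching also preserves the target, and a full search leaves only the net residual. The benchmarks of Ref.~\cite{suwa} are numerical and are not considered here.

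The only earlier proof known to us is the original one. It imposes skewed detailed balance on the moves, computes the net flux of each of three kinds of event, and cancels the results. For matching it builds a second current and a second residual and repeats the cancellation. The obstruction in (III) comes from a multidimensional Fourier transform and Cauchy's functional equation on the circle.

Here we observe that the whole chain, including handoffs and matching, meets the two-part criterion above. No net flux then has to be computed. The criterion is classical, and we include its one-line proof. For the obstruction we undo the bond weight in each neighbor variable, after which the conclusion can be read off. The proofs use no result of Ref.~\cite{suwa}, and steps that follow its reasoning are marked.

Section~\ref{sec:chain} defines the chain and treats (I)--(III), and Sec.~\ref{sec:match} treats (IV). Section~\ref{sec:discussion} compares the two proofs. The appendices pass from global balance to stationarity and prove the obstruction.

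\section{Mirror symmetry of the nearest-neighbor chain}\label{sec:chain}
\subsection{Events and their mirror images}\label{sec:events}
Let $\pi(x)>0$ be a probability distribution on configurations $x=(x_1,\ldots,x_N)$. The labels $x_i$ range over the integers, a finite cycle, or a finite line $0,\ldots,q-1$. In a height model, configurations that differ by a common shift are identified. A lifted state $s=(x,i,\epsilon)$ adds an active site $i$ and a direction $\epsilon=\pm1$. Its weight is $\mu(s)=\pi(x)/(2N)$, and we write $\bar s=(x,i,-\epsilon)$.

The chain is specified by bond currents $a_{ij}(x)=-a_{ji}(x)$ and move rates $r_i^\pm(x)\ge0$. With $e_i$ the unit step at site $i$, the move rates satisfy
\begin{equation}
 \pi(x)\,r_i^+(x)=\pi(x+e_i)\,r_i^-(x+e_i) \label{eq:link}
\end{equation}
whenever both configurations exist. The \emph{residual} $c_i(x)$ is defined by
\begin{equation}
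 r_i^+ +(-r_i^-)+\sum_j(-a_{ij})+(-c_i)=0. \label{eq:zero}
\end{equation}
Writing $[u]_+=\max(u,0)$, the events out of $s$ are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Event & Destination & Rate\\
\hline
move & $(x+\epsilon e_i,i,\epsilon)$ & $r_i^\epsilon$\\
handoff & $(x,j,\epsilon)$ & $[-\epsilon a_{ij}]_+$\\
reversal & $\bar s$ & $[-\epsilon c_i]_+$\\
\hline
\end{tabular}
\end{center}
A move that would leave a finite line is a \emph{reflection} and leads to $\bar s$. One may also add a \emph{refresh}, which redraws $i$ uniformly at a constant rate. Let $R(s,s')$ be the total rate from $s$ to $s'$, let $\Lambda(s)=\sum_{s'}R(s,s')$, and let $\Phi(s,s')=\mu(s)R(s,s')$ be the flux.

\claim{I}{The distribution $\mu$ satisfies global balance, $\sum_{s'}\Phi(s',s)=\mu(s)\Lambda(s)$. If $\av{\Lambda}_\mu<\infty$, the process is nonexplosive from every state and $\mu$ is stationary.}

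The rates in the table are the absolute values of those terms of Eq.~\eqref{eq:zero} that have sign $\epsilon$. The terms sum to zero, and a refresh adds the same rate in both directions, so
\begin{equation}
 \Lambda(\bar s)=\Lambda(s). \label{eq:escape}
\end{equation}
Call $\bar s\to\bar s'$ the \emph{mirror} of the event $s'\to s$. Each event has the same flux as its mirror,
\begin{equation}
 \Phi(s',s)=\Phi(\bar s,\bar s'). \label{eq:mirror}
\end{equation}
For a move this is Eq.~\eqref{eq:link}, for a handoff it is the antisymmetry of $a_{ij}$, and for a refresh it is the uniformity of the draw. A reversal or a reflection is its own mirror. Summing Eq.~\eqref{eq:mirror} over $s'$ gives
\begin{equation}
 \sum_{s'}\Phi(s',s)=\mu(\bar s)\Lambda(\bar s)=\mu(s)\Lambda(s), \label{eq:balance}
\end{equation}
which is global balance. Appendix~\ref{app:stationary} deduces the second assertion of (I) and checks its hypothesis for every model of Ref.~\cite{suwa}.

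Equation~\eqref{eq:mirror} also shows that the time-reversed chain is the original one with the two directions interchanged. Mixtures of the two generators, used as controls in Ref.~\cite{suwa}, therefore satisfy global balance as well.

\subsection{Centered move rates from pairs of labels}\label{sec:center}
Fix a site $i$ and all other labels, which form its \emph{environment}. Let $p(t)$ be the conditional probability of $x_i=t$, and let $r^\pm(t)$, $c(t)$, and $\psi(t)$ be the corresponding values of $r_i^\pm$, $c_i$, and $\sum_j a_{ij}$. Assume $\av{|\psi|}_p<\infty$ and put $\bar\psi=\av{\psi}_p$.

By Eq.~\eqref{eq:link}, choosing move rates amounts to choosing link fluxes $G_t\ge0$, with $p(t)r^+(t)=G_t$ and $p(t)r^-(t)=G_{t-1}$. As in Ref.~\cite{suwa}, $G$ is periodic on a cycle, tends to zero at both ends of the integers, and has a prescribed value $G_{-1}=G_{q-1}=\gamma\ge0$ on a finite line. Reflections then occur at mean rate $\gamma$, which we count separately from reversals.

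\claim{II}{Averaged over $p$ and $\epsilon$, the reversal rate is at least $|\bar\psi|/2$, with equality exactly when $c$ does not take both signs. Nonnegative rates with $c\equiv-\bar\psi$, called centered rates, exist on a cycle for every $\psi$, and on the integers or a finite line for every nonincreasing $\psi$.}

For the bound we keep Suwa's argument. Equation~\eqref{eq:zero} reads
\begin{equation}
 G_t-G_{t-1}=p(t)\,[\psi(t)+c(t)]. \label{eq:div}
\end{equation}
The mean reversal rate is $\av{|c|}_p/2$. If it is finite, summing Eq.~\eqref{eq:div} gives $\av{c}_p=-\bar\psi$, and the triangle inequality gives the bound and its equality case.

One construction yields centered rates for all three label sets. For each pair of labels with $\psi(u)>\psi(v)$, send the flux $p(u)p(v)[\psi(u)-\psi(v)]$ forward from $u$ to $v$. The hypotheses ensure that a forward path exists. Let $G_t\ge0$ be the total flux on the link $t\to t+1$. The net outflow from $t$ is
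\[
 p(t)\sum_v p(v)[\psi(t)-\psi(v)]=p(t)[\psi(t)-\bar\psi],
\]
which is Eq.~\eqref{eq:div} with $c\equiv-\bar\psi$. The total amount sent is at most $2\av{|\psi|}_p$, so on the integers $G_t\to0$ at both ends by dominated convergence. On a finite line we add $\gamma$ to every $G_t$. This proves (II).

On a line, this formula for $G$ is the two-copy representation of the inverse Stein operator given by Ernst, Reinert, and Swan \cite{stein}. Equation~\eqref{eq:div} determines a centered flux up to a constant. Our rates are thus those of Ref.~\cite{suwa}, apart from a constant circulating flux on a cycle, which does not affect $c$.

\subsection{Zero residuals and the number of neighbors}\label{sec:neighbors}
Suppose that the site has $D$ neighbors with arbitrary labels $y_1,\ldots,y_D$, and that
\begin{equation}
 p(t)\propto\prod_{k=1}^D w(y_k-t),\quad \psi(t)=\sum_{k=1}^D A(y_k-t), \label{eq:pair}
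\end{equation}
where $w>0$ and both $w$ and $wA$ are summable. On a finite label set, call $w$ \emph{invertible} if the matrix $w(y-t)$ is invertible. On the integers, call it invertible if $\widehat w(\theta)=\sum_n w(n)e^{\mathrm{i}n\theta}$ has no zeros.

\claim{III}{If $D=2$, $w$ is even, $A$ is odd, and the labels are the integers or a cycle, then $\bar\psi=0$ in every environment. If $D\ge3$ and $w$ is invertible, then on any of the three label sets $\bar\psi=0$ in every environment only if $A=0$.}

For $D=2$, the substitution $t\mapsto y_1+y_2-t$ preserves $p$ and changes the sign of $\psi$, so $\bar\psi=0$. The case $D\ge3$ is proved in Appendix~\ref{app:obstruction}.

By (II), a chain without reversals has $\bar\psi=0$ in every environment. For $D\ge3$ and invertible $w$ it therefore has no handoffs, and Eq.~\eqref{eq:div} makes $G$ constant. On the integers this constant is zero, so the chain does not move.

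\subsection{Heights, angles, and spins}\label{sec:models}
The models of Ref.~\cite{suwa} have the form~\eqref{eq:pair} on a finite periodic lattice, with a coupling $K>0$. The discrete Gaussian (DG) model has integer labels, $w(n)=e^{-Kn^2}$, and $A(n)=2Kn$. Here $\psi$ decreases, so centered rates exist. In one dimension (III) gives $c\equiv0$. The direction then never changes, and by (I) each direction separately preserves $\pi$. In higher dimensions the obstruction applies, because Poisson summation gives
\[
 \widehat w(\theta)=\sqrt{\pi/K}\,\sum_{n}e^{-(\theta-2\pi n)^2/(4K)}>0 .
\]

The clock model has cyclic labels, so centered rates exist for any current. Its weight $e^{K\cos\phi}$ has positive Fourier coefficients, as one sees by expanding the exponential, and the associated circulant matrix is therefore positive definite. The Ising and Potts models use a finite line with $A(n)=Kn/2$, so $\psi$ again decreases. Their weight matrix is $e^K-1$ times the identity plus the all-ones matrix, which is also positive definite.

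\section{Cumulative matching as a mirror pair}\label{sec:match}
Number the sites in a fixed cyclic order and choose a window $W$. At fixed $x$, extend the residuals periodically and define $H$ by $H_0=0$ and $H_n-H_{n-1}=c_n$. Then $H_{n+N}=H_n+C$, where $C=\sum_{i=1}^N c_i$ is the net residual.

Matching replaces each reversal at $i$ by a search. A level $u$ is drawn uniformly between $H_{i-1}$ and $H_i$. If $c_i>0$, so that $\epsilon=-1$, the search takes the first $j$ among $i+1,\ldots,i+W$ with $H_j<u$. If $c_i<0$, so that $\epsilon=+1$, it takes the first $j$ among $i-1,\ldots,i-W$ with $H_{j-1}<u$. The activity is transferred to $j$ modulo $N$, and $\epsilon$ is kept. If there is no such $j$, the reversal takes place.

\claim{IV}{Statement (I) holds with matching for every window. At fixed $x$, the reversal rate averaged over $i$ and $\epsilon$ is at least $|C|/(2N)$, with equality for $W=N-1$.}

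Matching changes only the destinations of events, so $\Lambda$ and Eq.~\eqref{eq:escape} are unaffected. A failed search is a reversal and is its own mirror. A successful search can be retraced, as Suwa observed. Explicitly, for $i<j\le i+W$, the forward search from $i$ ends at $j$, and the backward search from $j$ ends at $i$, for the same levels
\begin{equation}
 \max(H_{i-1},H_j)<u<\min(H_i,\ldots,H_{j-1}), \label{eq:levels}
\end{equation}
up to endpoints. Searches from a site occur at rate $|c|$ and are spread uniformly over an interval of length $|c|$. Both transfers thus have a rate equal to the length of the interval~\eqref{eq:levels}, which is the same for every periodic copy of the pair. They are mirrors of each other, so Eqs.~\eqref{eq:mirror} and \eqref{eq:balance} hold as before. The argument is unchanged if, because of rounding, only part of each residual enters $H$ and the rest remains a reversal rate.

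For the bound, let $\lambda^\epsilon$ be the remaining reversal rate in direction $\epsilon$, summed over sites. Without matching, $\lambda^--\lambda^+=C$. Mirror transfers subtract equal amounts from the two terms, so the identity persists. Hence $\lambda^-+\lambda^+\ge|C|$, with equality if either term vanishes. Now take $W=N-1$. If $C\le0$, every forward search succeeds, since $H_{i+N-1}\le H_{i-1}<u$. If $C\ge0$, every backward search succeeds, since $H_{i-N}\le H_i<u$. This proves (IV).

\section{Discussion and conclusions}\label{sec:discussion}
Global balance for the discrete event chain rests on two facts: the flux into a state is the flux out of the opposite state, and opposite states have equal escape rates. The original calculation for the nearest-neighbor chain is already short, so the saving there is modest. It grows with matching, which needs no second current, second residual, or second cancellation. Explosion is excluded by recurrence, without a pointwise bound on the rates or comparison with a birth process. A single flow gives the centered rates for all three label sets.

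For the obstruction, inverting $w$ is the real-space counterpart of the division by $\widehat w$ in Ref.~\cite{suwa}. In Fourier space a functional equation remains to be solved, as it does in the related problems of the lattice Leibniz rule \cite{kato} and of recovering a function from its triple correlation \cite{keleti}. In real space one only evaluates on Kronecker deltas, much as in the familiar proof that a derivation of a commutative algebra annihilates idempotents. This also gives a stronger statement. The parity of $w$ and $A$ is not used, the reflecting labels of the Ising and Potts models are covered, and on a finite label set the common bond current may be any function of the two labels. Irreducibility and relaxation times are separate questions, which these arguments do not address.

\appendix
\numberwithin{equation}{section}

\section{From global balance to stationarity}\label{app:stationary}
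By Eq.~\eqref{eq:balance}, a state with $\Lambda=0$ is never entered or left and can be set aside. On the other states, the same equation says that $\nu=\mu\Lambda>0$ is invariant for the discrete chain $P=R/\Lambda$ of successive events. If $\av{\Lambda}_\mu<\infty$, then
\[
 \infty=\sum_{n\ge0}(\nu P^n)(s)\le\av{\Lambda}_\mu\sum_{n\ge0}P^n(s,s),
\]
because the expected number of visits to $s$ is largest when the chain starts at $s$. Every state is therefore recurrent. The process spends infinitely many independent exponential times of the same mean in its initial state, so it cannot explode.

Recurrence also splits the state space into closed irreducible classes. On each class we use the textbook fact that an irreducible recurrent jump process preserves every measure that satisfies global balance \cite[Sec.~3.5]{norris}. Thus $\mu$ is stationary, and its marginal on $x$ is $\pi$.

The condition $\av{\Lambda}_\mu<\infty$ is automatic for finite label sets. For the DG model with centered rates, Eq.~\eqref{eq:escape} gives
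\[
 \Lambda\le r_i^++|c_i|+2K\sum_{j\sim i}|x_j-x_i| .
\]
The last term has finite mean, since $\pi$ is a nondegenerate lattice Gaussian in the relative heights. In the flow of Sec.~\ref{sec:center}, a pair $u<v$ sends $2KD\,p(u)p(v)(v-u)$ across $v-u$ links, so
\[
 \av{r^+}_p=\sum_tG_t=2KD\operatorname{Var}_p(t).
\]
Up to a translation of $t$, the functions $p$ and $\psi$ depend only on $\sum_k y_k$ modulo $D$. Hence $\av{r^+}_p$ and $|c_i|=|\bar\psi|$ each take at most $D$ values, all finite, and $\av{\Lambda}_\mu<\infty$. Matching does not change $\Lambda$, and a refresh adds a constant.

\section{The obstruction by inversion of the bond weight}\label{app:obstruction}
Introduce the matrices $w_{ty}=w(y-t)$ and $g_{ty}=w(y-t)A(y-t)$. The condition $\bar\psi=0$ in every environment is
\begin{equation}
 \sum_t\sum_{k=1}^D g_{ty_k}\prod_{l\ne k}w_{ty_l}=0\quad\text{for all }y. \label{eq:all}
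\end{equation}
Let $m$ be the inverse of $w$, and put $f=gm$. Multiplying Eq.~\eqref{eq:all} by $\prod_k m_{y_kz_k}$ and summing over $y_1,\ldots,y_D$ gives
\begin{equation}
 \sum_t\sum_{k=1}^D f_{tz_k}\prod_{l\ne k}\delta_{tz_l}=0\quad\text{for all }z. \label{eq:delta}
\end{equation}
Take $z=(v,u,\ldots,u)$. For $v=u$ this says $Df_{uu}=0$. For $v\ne u$, every term with $k\ge2$ contains both $\delta_{tv}$ and, because $D\ge3$, a factor $\delta_{tu}$. Only $k=1$ survives, and it says $f_{uv}=0$. Therefore $f=0$, so $g=fw=0$ and $A=0$.

On a finite label set this is the whole proof, and it does not use that $w$ and $A$ are functions of a difference. On the integers we must supply the inverse and justify the order of summation. Set $m_{yz}=m(z-y)$, where
\[
 m(n)=\frac1{2\pi}\int_0^{2\pi}\frac{e^{-\mathrm{i}n\theta}}{\widehat w(\theta)}\,d\theta .
\]
The function $1/\widehat w$ is continuous. Termwise integration gives $w*m=\delta$, and Bessel's inequality gives $m\in\ell^2$. Since $w$ and $g$ are summable, $w*|m|$ and $|g|*|m|$ lie in $\ell^2$. If all factors in the passage from Eq.~\eqref{eq:all} to Eq.~\eqref{eq:delta} are replaced by their absolute values, the sum over $y$ leaves, for each $k$, a product of $D$ square-summable sequences in $t$. Such a product is summable, so the multiple sum converges absolutely. The same holds for $(g*m)*w$, because $|g|*|m|$ is bounded, and this justifies $fw=g$. The proof of (III) is complete.

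\end{document}
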